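# A short symmetrization proof of the corrected error bound for low-rank and sparse regularized matrix minimization

Claude

*Autonomous unpublished manuscript*

**MSC:** 62J07, 60E15, 90C25

**Keywords:** Matrix regression; Low-rank and sparse decomposition; Non-asymptotic error bound; Symmetrization

## Abstract

Regression on matrix-valued data often uses a coefficient that is the sum of a low-rank and a sparse matrix. Qu, Xiu, Zhang and Fan stated a non-asymptotic error bound for such an estimator, assuming a fixed design of full column rank, weakly correlated matrix and vector covariates, and independent centered sub-Gaussian noise. We give a short, self-contained proof of this bound with its constants corrected. The correction is necessary, as two counterexamples show. The printed inequality itself follows under a normalization that can always be reached by rescaling the covariates. The proof exchanges coordinates of the noise with those of an independent copy and applies Markov's inequality once. It uses no covering, union bound, Gaussian comparison or quoted concentration inequality.

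## 1. Introduction

In brain imaging and signal processing, the covariates of one observation often form a matrix. Zhou and Li [1] treated such data by regression with a nuclear norm penalty. Qu et al. [2] split the matrix coefficient into a low-rank part and a sparse part, and called the resulting model low-rank and sparse decomposition regularized matrix minimization (LSDMM). They took the convergence of their algorithm from Fazel et al. [3]. Their main theorem, [2, Theorem 4.4], bounds the estimation error with high probability. For a related model in fixed dimension, Lin et al. [4] later obtained consistency and limiting distributions.

However, the proof in [2] is long. It confines the estimator to a ball, builds two nets, estimates four suprema and combines five exceptional events. It also imports three results from [5,6].

A shorter proof can be assembled from the literature. The standard optimality inequality, as in Bellec and Tsybakov [7, Lemma 1], reduces the problem to bounding $\|P\varepsilon\|^2$, where $\varepsilon$ is the noise and $P$ projects onto the column space of the design. Rigollet and Hütter [6] bound this quantity with a net. Hsu et al. [8] average over a Gaussian vector, and Liu et al. [9] average over a sphere. One can also use the Hanson–Wright inequality, which Rudelson and Vershynin [10] prove by decoupling and Gaussian comparison, and Ziemann [11] by successive Gaussian replacement. Each of these routes has two stages. The noise hypothesis of [2] must first be converted into a bound on the Laplace transforms of linear forms, and a second device then passes from linear forms to the quadratic form.

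Our proof needs neither stage. If $\varepsilon'$ is an independent copy of $\varepsilon$, then
$$\|P\varepsilon\|^2-\|P\varepsilon'\|^2=\langle \varepsilon-\varepsilon',\,P(\varepsilon+\varepsilon')\rangle .$$
Exchanging $\varepsilon_i$ and $\varepsilon_i'$ changes one sign in the first vector on the right and leaves the second vector fixed. The difference is therefore a sum with independent random signs, and the noise hypothesis controls it directly. The paper makes three contributions.

1. We prove the corrected form of [2, Theorem 4.4] for all parameter values, under its design and noise assumptions and without its restriction on the tuning parameters. The same argument removes the logarithm from the dimension condition for consistency.
2. We prove the inequality exactly as printed in [2] when, in addition, $\kappa\ge4\max\{1,K\}$. Here $\kappa$ is the smaller of the two lower design constants and $K$ is the sub-Gaussian scale of the noise.
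3. We show that the printed inequality is false without a normalization: it can fail when $\kappa<2$, and for any fixed $\kappa$ when $K$ is large.

The ingredients have precedents. Exchanging coordinates with an independent copy is classical symmetrization, and the identity above is familiar from the decoupling of Gaussian chaos, where the sum and the difference are independent; see [12]. Absorbing a sum of random signs into a negative quadratic term is the offset idea of Rakhlin and Sridharan [13] and Liang et al. [14]. The deterministic part of our proof is standard. Up to its constants, our tail bound also follows from [8], which gives a smaller deviation term than the theorem of [2] requires. What we offer as new is the proof of this tail bound, which we have not seen elsewhere.

Section 2 proves the tail bound, Section 3 deduces the error bound, and Section 4 gives the counterexamples. Section 5 contains closing comments.

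## 2. Preliminaries

### 2.1. Notation

The Euclidean norm of a vector is $\|\cdot\|$. For a matrix, $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the Frobenius, spectral and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ and the inner product $\langle\cdot,\cdot\rangle$ are taken entrywise, and $\|\cdot\|_0$ counts nonzero entries. We write $\mathrm{vec}$ for column stacking and $\otimes$ for the Kronecker product.

### 2.2. Projected noise

The following proposition is the only probabilistic step in the proof.

**Proposition 2.1.** *Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^T$ have independent coordinates such that, for some $K,\sigma_0>0$,*
$$\mathbb E\varepsilon_i=0,\qquad K^2\big[\mathbb E e^{\varepsilon_i^2/K^2}-1\big]\le\sigma_0^2. \tag{2.1}$$
*Let $P$ be a fixed orthogonal projection of rank $d$. Then, for $0<t\le n\sigma_0^2/K^2$,*
$$\mathbb P\Big(\|P\varepsilon\|^2>K\sigma_0\big(3d+48\sqrt{nt}\big)\Big)\le e^{-t}.$$

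**Proof.** Dividing $\varepsilon$ and $\sigma_0$ by $K$, we may assume $K=1$. Let $\varepsilon'$ be an independent copy of $\varepsilon$, and put
$$Q=\|P\varepsilon\|^2,\qquad Q'=\|P\varepsilon'\|^2,\qquad b=\tfrac12(\varepsilon-\varepsilon'),\qquad u=\tfrac18P(\varepsilon+\varepsilon').$$
Since $\langle b,u\rangle=(Q-Q')/16$ and $\|u\|^2\le(Q+Q')/32$, we have
$$\frac{Q-3Q'}{32}\le\sum_{i=1}^n(b_iu_i-u_i^2).$$
Exchanging $\varepsilon_i$ and $\varepsilon_i'$ preserves the law of $(\varepsilon,\varepsilon')$, reverses the sign of $b_i$, and fixes the whole vector $u$. Put $\tau=\sqrt{t/(n\sigma_0^2)}\le1$. Averaging over all $2^n$ sets of exchanges gives the first inequality in
$$\mathbb E e^{\tau(Q-3Q')/32}\le\mathbb E\prod_{i=1}^n\cosh(\tau b_iu_i)\,e^{-\tau u_i^2}\le\prod_{i=1}^n\mathbb E\cosh(\tau b_i^2)\le\Big(1+\frac{\tau^2\sigma_0^2}{2}\Big)^n\le e^{t/2}. \tag{2.2}$$
For the second, the $i$th factor is at most $\cosh(\tau b_i^2)$ if $|u_i|\le|b_i|$ and at most $1$ otherwise, and the $b_i$ are independent. For the third, the power series of $\cosh$ gives
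$$\cosh(\tau x)-1\le\tau^2(\cosh x-1)\le\tfrac12\tau^2(e^x-1)\qquad(x\ge0),$$
and $\mathbb Ee^{b_i^2}\le\mathbb Ee^{\varepsilon_i^2}\le1+\sigma_0^2$ because $e^{x^2}$ is even and convex.

By Jensen's inequality, $\mathbb E\varepsilon_i^2\le\log(1+\sigma_0^2)\le\sigma_0$, so $\mathbb EQ'=\sum_iP_{ii}\,\mathbb E\varepsilon_i^2\le\sigma_0d$. Jensen's inequality in $\varepsilon'$ now turns (2.2) into
$$\mathbb Ee^{\tau(Q-3\sigma_0d)/32}\le e^{t/2}.$$
By Markov's inequality, $Q-3\sigma_0d$ exceeds $48t/\tau=48\sigma_0\sqrt{nt}$ with probability at most $e^{t/2-3t/2}=e^{-t}$. □

## 3. Parameter estimation

### 3.1. Model analysis

The observations are
$$y_i=\langle X_i,B^*\rangle+\langle z_i,\gamma^*\rangle+\varepsilon_i,\qquad i=1,\dots,n,$$
where $X_i\in\mathbb R^{m\times q}$ and $z_i\in\mathbb R^p$ are fixed and $B^*=E^*+F^*$. Let $X$ and $Z$ be the matrices with rows $\mathrm{vec}(X_i)^T$ and $z_i^T$. Given $\lambda_1,\lambda_2,\lambda_3>0$, the LSDMM estimator $(\hat B,\hat E,\hat F,\hat\gamma)$ is any solution of
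$$\begin{aligned}\min_{B,E,F,\gamma}\ &\frac12\|y-X\mathrm{vec}(B)-Z\gamma\|^2+\lambda_1\|E\|_*+\lambda_2\|F\|_1+\lambda_3\|\gamma\|_1\\ \text{s.t. }\ &B=E+F.\end{aligned} \tag{3.1}$$
Write $r^*=\mathrm{rank}(E^*)$, $s_F^*=\|F^*\|_0$, $s_\gamma^*=\|\gamma^*\|_0$, $d=mq+p$, and
$$\begin{aligned}\mathcal E&=\|\hat B-B^*\|_F^2+\|\hat\gamma-\gamma^*\|^2,\\ R&=\lambda_1r^*\|E^*\|_2+\lambda_2s_F^*\|F^*\|_\infty+\lambda_3s_\gamma^*\|\gamma^*\|_\infty.\end{aligned}$$
The penalty in (3.1) is convex and nonnegative, and it is at most $R$ at the true values. The hypotheses of [2] are the following.

**Condition 1.** There are constants $\underline C_X,\overline C_X>0$ with $\underline C_X\|B\|_F^2\le n^{-1}\|X\mathrm{vec}(B)\|^2\le\overline C_X\|B\|_F^2$ for all $B$.

**Condition 2.** The eigenvalues of $n^{-1}Z^TZ$ lie in $[\underline C_Z,\overline C_Z]$, where $\underline C_Z>0$.

**Condition 3.** The errors $\varepsilon_i$ are independent and satisfy (2.1). (In [2] they are also identically distributed.)

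**Condition 4.** Each of the three summands of $R$ is at most $n$.

In addition, with $\kappa=\min\{\underline C_X,\underline C_Z\}$, the two groups of covariates are assumed to be weakly correlated:
$$\Big\|\frac1n\sum_{i=1}^nz_i\otimes X_i\Big\|_F\le\frac\kappa2. \tag{3.2}$$

For $c>0$, define
$$\begin{aligned}\rho(c)&=\sqrt{\frac{(\overline C_Xmq+\overline C_Zp)\log(1+2cn)}{n}},\\ \pi(c)&=e^{-n\sigma_0^2/K^2}+3e^{-mq\log(1+2cn)}+3e^{-p\log(1+2cn)}.\end{aligned}$$
Theorem 4.4 of [2] asserts that, under these hypotheses and with probability at least $1-\pi(c_1)$,
$$\mathcal E\le8\sqrt{(K^2+\sigma_0^2)(c_1+4)}\;\rho(c_1)+\frac Rn,\qquad c_1=\sqrt{\frac{8(3+2\sigma_0^2/K^2)}{\kappa}}. \tag{3.3}$$

Section 4 shows that this assertion is false in general. Three constants in its derivation need correction.

- The factor $\kappa/4$ from [2, (4.9)] is omitted in the final display of the proof.
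- The Markov estimate in Step 1 of that proof controls $\sum_i\varepsilon_i^2$ at the level $2n\sigma_0^2$, but the level is recorded as $2n\sigma_0^2/K^2$.
- The final coefficients $8c$ and $32$ add up to $8(c+4)$, so $c+4$ belongs outside the square root, where it stands in [2, Theorem 4.6].

With these corrections, the assertion is that, with probability at least $1-\pi(c_0)$,
$$\frac\kappa4\,\mathcal E\le8\sqrt{K^2+\sigma_0^2}\,(c_0+4)\,\rho(c_0)+\frac Rn,\qquad c_0=\sqrt{\frac{8(3+2\sigma_0^2)}{\kappa}}. \tag{3.4}$$

### 3.2. Error bound

We first prove a bound with an adjustable confidence level.

**Theorem 3.1.** *Suppose that Conditions 1–3 and (3.2) hold. Then $d\le n$, and for $0<t\le n\sigma_0^2/K^2$, with probability at least $1-e^{-t}$, every solution of (3.1) satisfies*
$$\frac\kappa4\,\mathcal E\le K\sigma_0\Big(\frac{3d}{2n}+24\sqrt{\frac tn}\Big)+\frac Rn. \tag{3.5}$$

**Proof.** Put $\beta=\mathrm{vec}(\hat B-B^*)$, $v=\hat\gamma-\gamma^*$ and $w=X\beta+Zv$. We bound $\|w\|^2$ from below and from above.

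*Step 1.* The matrices $Z^TX$ and $\sum_iz_i\otimes X_i$ have the same entries up to arrangement, so (3.2) gives $\|Z^TX\|_F\le n\kappa/2$. Hence, as in [2, (4.9)],
$$\|w\|^2\ge n\kappa\big(\|\beta\|^2+\|v\|^2-\|\beta\|\,\|v\|\big)\ge\frac{n\kappa}2\,\mathcal E. \tag{3.6}$$
This calculation is valid for arbitrary $\beta$ and $v$. Thus the orthogonal projection $P$ onto the column space of $(X,Z)$ has rank $d$, and $d\le n$.

*Step 2.* Move the minimizer a fraction $h\in(0,1)$ of the way towards the true values. The constraint is preserved, the residual changes from $\varepsilon-w$ to $\varepsilon-w+hw$, and by convexity the penalty increases by at most $hR$. Therefore
$$\tfrac12\|\varepsilon-w\|^2\le\tfrac12\|\varepsilon-w+hw\|^2+hR.$$
Expand, divide by $h$ and let $h\to0$. Since $w=Pw$, we obtain
$$\|w\|^2\le\langle P\varepsilon,w\rangle+R\le\tfrac12\|P\varepsilon\|^2+\tfrac12\|w\|^2+R.$$
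Together with (3.6), this gives $\frac\kappa4\mathcal E\le\frac1{2n}\|P\varepsilon\|^2+\frac Rn$, and Proposition 2.1 yields (3.5). □

The theorem of [2] follows by choosing $t$. Condition 4 is not needed.

**Theorem 3.2.** *Suppose that Conditions 1–3 and (3.2) hold.*

*(i) The corrected inequality (3.4) holds with probability at least $1-\pi(c_0)$.*

*(ii) If $\kappa\ge4\max\{1,K\}$, the printed inequality (3.3) holds with probability at least $1-\pi(c_1)$.*

**Proof.** Fix $c>0$, put $L=\log(1+2cn)$, and take $t=\min\{n\sigma_0^2/K^2,\ dL/2\}$. Since $d/2\ge\min\{mq,p\}$, we have $e^{-t}\le\pi(c)$.

Because $L\ge2cn/(1+2cn)\ge c/(c+4)$, the number $\Lambda=(c+4)L/c$ is at least $\max\{1,L\}$. Using $d\le n$, we get
$$\frac{3d}{2n}+24\sqrt{\frac tn}\le\Big(\frac32+\frac{24}{\sqrt2}\Big)\sqrt{\frac{d\Lambda}n}\le19\sqrt{\frac{d\Lambda}n}.$$
As $\kappa d\le\overline C_Xmq+\overline C_Zp$, Theorem 3.1 shows that, with probability at least $1-\pi(c)$,
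$$\frac\kappa4\,\mathcal E\le19K\sigma_0\sqrt{\frac{c+4}{c\kappa}}\;\rho(c)+\frac Rn. \tag{3.7}$$

For (i), take $c=c_0$. Since $\sqrt{(c_0+4)/c_0}\le(c_0+4)/c_0$ and $c_0\sqrt\kappa\ge4\sigma_0$, the coefficient of $\rho(c_0)$ is at most $5K(c_0+4)$. This implies (3.4).

For (ii), take $c=c_1$ and multiply (3.7) by $4/\kappa\le1$. Since $4K/\kappa\le1$ and $c_1\kappa\ge\sqrt{24\kappa}>9$, the coefficient of $\rho(c_1)$ becomes at most $7\sigma_0\sqrt{c_1+4}$. This implies (3.3). □

**Remark 3.3.** The assumption in (ii) can always be met by a choice of units. Multiply all $X_i$, $z_i$ and $\lambda_j$ by $a>0$, and divide all coefficients by $a$. The responses, the noise, the objective and $R$ are unchanged. Conditions 1–4 and (3.2) are preserved, with the design constants multiplied by $a^2$. In arbitrary units, (3.7) with $c=c_1$ has the printed probability and the printed terms $\rho(c_1)$ and $R/n$. Only their multipliers differ from those in (3.3).

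Taking $t=\sqrt n$ in Theorem 3.1 for large $n$ gives consistency. The corresponding statement, [2, Corollary 4.5], assumes $(mq+p)\log n/n\to0$.

**Corollary 3.4.** *Suppose that Conditions 1–3 and (3.2) hold with $K$, $\sigma_0$ and $\kappa$ independent of $n$. If $(mq+p)/n\to0$ and $R/n\to0$, then $\|\hat B-B^*\|_F+\|\hat\gamma-\gamma^*\|\to0$ in probability.*

## 4. Counterexamples

This section is not used in the proof. It shows that (3.3) had to be changed. Let $m=q=p=1$, $n\ge2$ and $\kappa>0$, and choose $X,Z\in\mathbb R^n$ with
$$\|X\|^2=\|Z\|^2=n\kappa,\qquad\langle X,Z\rangle=-n\kappa/2.$$
Conditions 1–2 and (3.2) hold with all four design constants equal to $\kappa$. Let $E^*=F^*=1/2$ and $\gamma^*=1$.

### 4.1. Small design constant

Fix $\kappa<2$ and any $K,\sigma_0>0$. Take $\varepsilon=0$ and $\lambda_1=\lambda_2=\lambda_3=n\kappa/2$, so that Conditions 3–4 hold. Since $\langle X,y\rangle=\langle Z,y\rangle=n\kappa/2$, the objective in (3.1) exceeds its value at the origin by
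$$\tfrac12\|XB+Z\gamma\|^2+\tfrac{n\kappa}2\big(|E|-E+|F|-F+|\gamma|-\gamma\big).$$
Hence $\hat B=\hat\gamma=0$ and $\mathcal E=2$, while $R/n=\kappa<2$. As $n\to\infty$, both $\rho(c_1)$ and $\pi(c_1)$ tend to zero. For large $n$, inequality (3.3) therefore fails surely, although its claimed probability is close to one.

### 4.2. Large noise

Fix any $\kappa>0$ and take $\lambda_1=\lambda_2=\lambda_3=1$. Let $\varepsilon=Kg/2$, where $g$ is a standard Gaussian vector. Since $\mathbb Ee^{g_i^2/4}=\sqrt2$, Conditions 3–4 hold with $\sigma_0=K$. Then $c_1=\sqrt{40/\kappa}$, $\rho(c_1)$ and $\pi(c_1)$ do not depend on $K$. Fix $n$ with $\pi(c_1)<1/2$.

With $w$ as in the proof of Theorem 3.1, optimality in $\gamma$ gives $|\langle Z,\varepsilon-w\rangle|\le1$. Thus
$$\tfrac K2|\langle Z,g\rangle|\le1+|\langle Z,w\rangle|\le1+2n\kappa\sqrt{\mathcal E}.$$
The right side of (3.3) is $O(K)$ as $K\to\infty$, so (3.3) forces $|\langle Z,g\rangle|=O(K^{-1/2})$. The probability of this event tends to zero, whereas the claimed probability exceeds $1/2$. The same argument applies if only the factor $\kappa/4$ is restored in (3.3).

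## 5. Conclusion

Under Conditions 1–3 and (3.2), the corrected error bound for LSDMM follows from one optimality inequality and one symmetrization. The argument uses only that the penalty is convex, nonnegative and at most $R$ at the true values, so it applies to every penalty with these properties.

Two limitations remain. First, the hypotheses force $mq+p\le n$. Second, the bound concerns $\hat B$ and $\hat\gamma$, and it does not extend to $\hat E$ and $\hat F$ separately: for $m=q=1$ and $\lambda_1>\lambda_2$, every minimizer has $\hat E=0$, whatever $E^*$ is. Recovering the two components requires an additional identifiability assumption.

## References

[1] H. Zhou, L. Li, Regularized matrix regression, J. R. Stat. Soc. Ser. B Stat. Methodol. 76 (2) (2014) 463–483.

[2] W. Qu, X. Xiu, H. Zhang, J. Fan, An efficient semi-proximal ADMM algorithm for low-rank and sparse regularized matrix minimization problems with real-world applications, J. Comput. Appl. Math. 424 (2023) 115007.

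[3] M. Fazel, T.K. Pong, D. Sun, P. Tseng, Hankel matrix rank minimization with applications to system identification and realization, SIAM J. Matrix Anal. Appl. 34 (3) (2013) 946–977.

[4] M. Lin, Z. Zeng, Y. Zhang, Multiple regression for matrix and vector predictors: Models, theory, algorithms, and beyond, 2024, arXiv:2410.19264.

[5] P. Bühlmann, S. van de Geer, Statistics for High-Dimensional Data: Methods, Theory and Applications, Springer, 2011.

[6] P. Rigollet, J.-C. Hütter, High-dimensional statistics, lecture notes, arXiv:2310.19244.

[7] P.C. Bellec, A.B. Tsybakov, Bounds on the prediction error of penalized least squares estimators with convex penalty, 2016, arXiv:1609.06675.

[8] D. Hsu, S.M. Kakade, T. Zhang, A tail inequality for quadratic forms of subgaussian random vectors, Electron. Commun. Probab. 17 (2012), arXiv:1110.2842.

[9] Z. Liu, S. Power, Y. Chen, A new proof of sub-Gaussian norm concentration inequality, 2025, arXiv:2503.14347.

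[10] M. Rudelson, R. Vershynin, Hanson–Wright inequality and sub-gaussian concentration, Electron. Commun. Probab. 18 (82) (2013) 1–9.

[11] I. Ziemann, An elementary proof of the Hanson–Wright inequality, 2025, arXiv:2509.00881.

[12] M. Ledoux, M. Talagrand, Probability in Banach Spaces: Isoperimetry and Processes, Springer, 1991.

[13] A. Rakhlin, K. Sridharan, Online nonparametric regression, 2014, arXiv:1402.2594.

[14] T. Liang, A. Rakhlin, K. Sridharan, Learning with square loss: Localization through offset Rademacher complexity, 2015, arXiv:1502.06134.
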